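\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Spontaneous stochasticity of synaptic weights under STDP\\ in a balanced threshold neuron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spike timing dependent plasticity (STDP) is a deterministic learning rule. We show that its outcome can nevertheless remain random as the uncertainty in the initial weights vanishes. The model is a finite-memory threshold neuron with $m$ independent Poisson inputs whose mean drive is cancelled by inhibition. The weights have hard bounds and initially do not pile up on them, updates have size $m^{-1/2}$, and the learning window has a jump at zero and lobes of nearly equal area. Change one interior weight by any fixed fraction of a single update and replay the same input. As $m\to\infty$, the root mean square distance between the two runs at time $m\tau$ converges to a deterministic limit that does not depend on the perturbation. The limit is of order $\min\{\tau,1/(1+\kappa)\}$, where $\kappa$ measures the weight dependence of the rule. In a family of rules running from additive to multiplicative, learning is robust to the perturbation exactly when the weights collapse to a common value.
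\end{abstract}

\section{Introduction}
Under spike timing dependent plasticity (STDP), a synapse is strengthened when its input spike precedes an output spike and weakened when the order is reversed \cite{bi,markram}. The additive form of the rule keeps the weights between a floor and a ceiling and makes synapses compete \cite{song}. Multiplicative forms give a narrow weight distribution \cite{rubin,rossum}, and mixed rules lie between the two \cite{gutig}. These works describe the distribution of the weights. Sengupta, Gurumoorthy and Banerjee \cite{sgb} turned to the individual weights. They perturbed one synapse, replayed the same input, and saw almost all weights end up different. They explained this by showing that the linearized dynamics consists of nonnegative matrices. They also noted that ceiling and floor events erase perturbations, and they left open the criterion for sensitivity and the case of mixed and multiplicative rules. Behind these problems lies one question: \emph{how much of what a neuron learns is determined by its input?}

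We answer it for a balanced threshold neuron with many independent inputs. Ordinary chaos would predict that a smaller perturbation takes longer to matter. We find instead that, on the time scale of learning, the two runs separate at once and along a curve that is independent of the perturbation, down to a fraction of one update at one synapse. In the study of turbulence, randomness that survives the removal of its source is called spontaneous stochasticity \cite{lorenz,mailybaev}.

The closest precedent is in recurrent networks of binary neurons with fixed weights. There, mean-field and replica calculations give a squared distance that grows at a rate proportional to its square root \cite{vreeswijk,keup}. We obtain a singularity of this kind in a single feedforward neuron, where it is produced by plasticity, and we prove which solution of the singular equation the finite system selects. Fokker--Planck descriptions of one run of STDP go back to \cite{rubin,rossum}. Averaging and mean-field analyses for stochastic neurons are given in \cite{robert,helson}, and Lyapunov exponents of plastic rate networks in \cite{clark}. We know of no earlier limit theorem for two runs of STDP that share their input.

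\subsection{The twin experiment}
We use the spike response model \cite{gerstner}, as in \cite{sgb}, and measure time in units of the efficacy window. There are $m$ excitatory synapses with weights $w_i\in[0,1]$, and $\eta=m^{-1/2}$. Synapse $i$ receives a Poisson train $N_i$ of rate $r>0$. The inhibitory inputs are not plastic and are pooled into a Poisson train $N_0$ of rate $mr_0>0$. The trains are independent and start at time $0$. Let $\F_t$ be their filtration and $\bar N_i(t)=N_i(t)-\E N_i(t)$. The input potential is
\begin{equation}\label{eq:v}
v(t)=\int P(t-s)\,dM(s),\qquad M(t)=\eta\sum_{i=1}^m\int_0^t w_i(s-)\,d\bar N_i(s)-\eta\bar N_0(t).
\end{equation}
The use of $\bar N_i$ is our \emph{balance assumption}: inhibition cancels the mean excitatory drive at each instant, so that the neuron is driven by fluctuations. The postsynaptic potential $P\ge0$ is $C^2$ on $\mathbb R$, vanishes outside $[0,1]$, and is not identically zero. The output train $y=\{u_1<u_2<\cdots\}$ is given by
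\begin{equation}\label{eq:spike}
u_1=\inf\{t\ge1:v(t)\ge\theta\},\qquad
u_{j+1}=\inf\Big\{t\ge u_j+t_{\rm ref}:v(t)+\sum_{l\le j}H(t-u_l)\ge\theta\Big\}.
\end{equation}
Here $\theta>0$ and $0<t_{\rm ref}\le1$. The after-hyperpolarization $H\le 0$ is continuous and nondecreasing on $[0,\infty)$ and vanishes on $[1,\infty)$.

The learning window is $K=K_+-K_-$, where $K_+=\hat K_+1_{(0,\infty)}$ and $K_-=\hat K_-1_{(-\infty,0)}$. The functions $\hat K_\pm\ge0$ are $C^2$ and vanish outside $[-1,1]$. We assume $\hat K_+(0)>0$ and $\int K_+=\int K_-=A$. Thus $K$ has a jump $J>0$ at zero. Each pair of an input spike $s\in N_i$ and an output spike $u$ changes $w_i$, at time $\max(s,u)$, by
\begin{equation}\label{eq:rule}
\begin{gathered}
\eta\big[(1+\eta f_+(w_i))K_+(u-s)-(1+\eta f_-(w_i))K_-(u-s)\big],\\
f_+(w)=-\kappa w,\qquad f_-(w)=\alpha-\kappa(1-w).
\end{gathered}
\end{equation}
Simultaneous changes use the weight just before that instant and are added. The result is then clipped to $[0,1]$. The parameter $\alpha\in\mathbb R$ is fixed and $0\le\kappa\le\sqrt m$. The additive rule is $\kappa=0$, and the multiplicative rule is $\kappa=\sqrt m$, $\alpha=0$. This scaling matches the experiment of \cite{sgb}, where $m=800$, the update size is $0.01\approx0.3\eta$, and the ratio of depression to potentiation is $1.05\approx1+1.4\eta$.

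We run two copies on the same input and mark the perturbed one with a tilde. For $x\in\mathbb R^m$ write $\av x=m^{-1}\sum x_i$ and $\|x\|=\av{x^2}^{1/2}$, with operations taken coordinatewise. Put
\[
D_m(\tau)=\|w(m\tau)-\tilde w(m\tau)\|,\qquad g(w)=\cos\pi w .
\]
Fix a probability measure $\mu$ on $[0,1]$ with $\mu(\{0,1\})=0$. A sequence of deterministic initial conditions is \emph{admissible} if the empirical law of $w(0)$ tends to $\mu$ and
\begin{equation}\label{eq:adm}
D_m(0)\to0,\qquad \liminf_{m\to\infty} m\,\|g(w(0))-g(\tilde w(0))\|>0 .
\end{equation}
For example, one may change a single weight lying in $[0.1,0.9]$ by $\varepsilon\eta$, for any fixed $\varepsilon>0$. As in \cite{sgb}, such a change represents the effect of a small error in the timing of one spike pair.

\subsection{Brief exposition of the results}
All statements refer to the model \eqref{eq:v}--\eqref{eq:rule}.

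\begin{theorem}\label{thm:main}
Let $\kappa$ be fixed, or let $\kappa_m\to\kappa<\infty$. There is a continuous process $(W,\tilde W)$, whose law depends only on $\mu$ and the parameters of the model, with the following properties. Put $D(\tau)^2=\E(W(\tau)-\tilde W(\tau))^2$.

(a) For every admissible sequence, the empirical law of the $m$ paths $\tau\mapsto(w_i(m\tau),\tilde w_i(m\tau))$ converges in probability to the law of $(W,\tilde W)$, and $D_m\to D$ locally uniformly in probability.

(b) There are constants $c,C>0$, independent of $\tau$ and $\kappa$, such that
\begin{equation}\label{eq:law}
c\min\Big\{\tau,\frac1{1+\kappa}\Big\}\le D(\tau)\le C\min\Big\{\tau,\frac1{1+\kappa}\Big\}\qquad(\tau\ge0).
\end{equation}

(c) The law of $(W,\tilde W)$ is the unique solution of equation \eqref{eq:limit} below for which $D(\tau)>0$ for all $\tau>0$.
\end{theorem}

The function $D$ measures exactly the part of the learned weights that the input fails to determine.

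\begin{corollary}\label{cor:var}
Fix $\kappa$ and $0<\varepsilon\le0.1$. Take deterministic initial weights whose empirical law tends to $\mu$, with $w_1(0)\in[0.1,0.9]$. Add $\eta U$ to $w_1(0)$, where $U$ is uniform on $[0,\varepsilon]$ and independent of the input. Then, whatever the value of $\varepsilon$,
\[
\lim_{m\to\infty}\frac1m\sum_{i=1}^m\E\operatorname{Var}\big(w_i(m\tau)\mid N_0,\dots,N_m\big)=\tfrac12D(\tau)^2 .
\]
\end{corollary}

The criterion for sensitivity in the family \eqref{eq:rule} is as follows.

\begin{theorem}\label{thm:crit}
Let $0\le\kappa_m\le\sqrt m$, let the initial conditions be admissible, and fix $\tau>0$. The following are equivalent: (i) $D_m(\tau)\to0$ in probability; (ii) $\kappa_m\to\infty$; (iii) $\|w(m\tau)-\frac12\|\to0$ in probability.
\end{theorem}

The mechanism is simple. When the weights are at distance $D$, corresponding output spikes are apart by a time of order $D$. A fraction of order $D$ of the synapses has an input spike in between. These synapses are potentiated in one run and depressed in the other, so $D^2$ gains about $\eta^2D$ per unit time. Linearization in the spike times does not see this term. The ceiling, the floor and the weight dependence remove only a multiple of $\eta^2D^2$. Roughly, then,
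\[
\frac{d}{d\tau}D^2\approx cD-C(1+\kappa)D^2 .
\]
This equation has many solutions starting from zero. Section~\ref{sec:phase} derives the exact equation for the pair of runs. Section~\ref{sec:sens} shows that the finite system leaves zero immediately and that only one solution does so.

\section{Phase space dynamics}\label{sec:phase}
The letters $c,C$ denote positive constants that may change from line to line. For random quantities, $o(1)$ means convergence to zero in probability. Besides standard martingale estimates we use three published facts.
\begin{itemize}
\item The Skorokhod reflection map on $[0,1]$ is Lipschitz for the uniform norm. On step functions it acts by clipping after each jump \cite{kruk}.
\item Random probability measures on a Polish space are tight if their means are tight \cite{sznitman}.
\item L\'evy processes converge in Skorokhod space if their values at time $1$ converge in law \cite{kallenberg}.
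\end{itemize}

For an output train $y$ put $k_\pm(s)=\sum_{u\in y}K_\pm(u-s)$ and $k=k_+-k_-$. By refractoriness these functions are bounded and have bounded variation on unit intervals, uniformly in $y$. Their integrals against $\bar N_i$ or Brownian motion are taken pathwise, by integration by parts. For $h\in\mathbb R^m$ put $M^h=\eta\sum_ih_i\bar N_i$. This is a centred L\'evy process with variance rate $r\|h\|^2$ and jumps bounded by $\|h\|$.

\subsection{Birth of output spikes under a given potential}
For a continuous potential $v$, the \emph{neuron started at $t_0$} is defined by \eqref{eq:spike} with $t\ge t_0$ in place of $t\ge1$. Call $t$ a \emph{reset} of $v$ if $v<\theta$ on $[t-1,t]$. No spike occurs in that interval, so the later output is that of the neuron started at $t$.

The first lemma is a finite version of the nonnegativity found in \cite{sgb}.

\begin{lemma}\label{lem:mono}
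For two neurons started at the same time, $v\le\tilde v$ implies $\tilde u_j\le u_j$ for all $j$.
\end{lemma}
\begin{proof}
The case $j=1$ is clear. If the claim holds up to $j$ and $t=u_{j+1}<\infty$, then $t\ge\tilde u_j+t_{\rm ref}$ and $\tilde v(t)+\sum_{l\le j}H(t-\tilde u_l)\ge v(t)+\sum_{l\le j}H(t-u_l)\ge\theta$.
\end{proof}

Let $B$ be a two-sided Brownian motion and $X(t)=\int P(t-s)\,dB(s)$. Throughout, $\sigma$ ranges over a compact subset of $(0,\infty)$. The process $X$ is stationary, and its restrictions to time sets at distance at least $1$ are independent. Each time is a reset of $\sigma X$ with probability at least $c$. Hence resets occur arbitrarily far in the past, and $\sigma X$ has a well-defined stationary output $y_\sigma$.

Splitting $B$ on $[t_0-1,T]$ into a bridge and a linear part gives
\begin{equation}\label{eq:split}
\sigma X=X^\circ+\gamma\zeta\quad\hbox{on }[t_0,T],\qquad \gamma=\sigma(T-t_0+1)^{-1/2}\textstyle\int P,
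\end{equation}
where $\zeta$ is standard normal and independent of $X^\circ$.

\begin{lemma}\label{lem:cont}
For the neuron started at $t_0$, each map $v\mapsto u_j\wedge T$ is almost surely continuous at $\sigma X$ in the uniform norm on $[t_0,T]$.
\end{lemma}
\begin{proof}
The value of the map at $X^\circ+x$ is monotone in the constant $x$. It has countably many discontinuities, and $\gamma\zeta$ almost surely avoids them. Now bound a nearby potential between $\sigma X\pm\delta$ and use Lemma~\ref{lem:mono}.
\end{proof}

\begin{lemma}\label{lem:L1}
Let $Y$ be an independent copy of $X$ and let $\delta$ be small. Let $v(t)$ and $\tilde v(t)$ be fixed continuous functions of $(X(t),Y(t))$, both within $\delta(1+|Y(t)|)$ of $\sigma X(t)$. There is a random variable $d\in[0,1]$ with $\E d\le C\delta$ such that the stationary outputs satisfy, almost surely,
\[
|k(0)-\tilde k(0)|\le Cd,\qquad \Big|\sum_{u\in y}\varphi(u)-\sum_{u\in\tilde y}\varphi(u)\Big|\le C\|\varphi'\|_\infty d
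\]
for all $C^1$ functions $\varphi$ vanishing outside $[-1,1]$.
\end{lemma}
\begin{proof}
Let $j_*$ be the least integer $j\ge1$ such that $-j$ is a reset of both potentials. It has an exponential tail. Let $n(t),\tilde n(t)$ count the spikes in $[-j_*,t]$. Integration by parts gives both inequalities with
$d=\min\{1,|n-\tilde n|(0)+\int_{-1}^1|n-\tilde n|\}$. It remains to prove $\E|n-\tilde n|(t)\le C\delta$ for $|t|\le1$.

Put $\delta_j=\delta(1+\sup_{[-j,1]}|Y|)$, so that $\E\delta_j^2\le Cj\delta^2$. On $\{j_*=j\}$ the counts are at most $Cj$. The event $\{j_*=j,\ \delta_j>\theta/2\}$ has probability at most $C\E[\delta_j1_{j_*=j}]\le C\delta e^{-cj}$.

On $\{j_*=j,\ \delta_j\le\theta/2\}$, the function $\sigma X$ reaches $\theta/2$ in every interval $[-l-1,-l]$ with $1\le l<j$. Call this last event $E_j$. It has probability at most $Ce^{-cj}$. By Lemma~\ref{lem:mono},
\[
|n-\tilde n|(t)\le n_j(\sigma X+\delta_j)-n_j(\sigma X-\delta_j),
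\]
where $n_j(\cdot)$ is the count at time $t$ of the neuron started at $-j$. Use \eqref{eq:split} on $[-j,1]$ and condition on $(X^\circ,Y)$. Then $E_j$ has the form $\{\zeta\ge z\}$, and on this set the normal density is at most $C\PP(\zeta\ge z)^{1/2}$. Since $n_j$ is monotone and bounded by $Cj$, the Lebesgue integral of the displayed difference over $\zeta\in\mathbb R$ is at most $Cj\delta_j/\gamma$. By Cauchy--Schwarz the contribution to the mean is at most $Cj^2\delta\,\PP(E_j)^{1/2}$. Summing over $j$ finishes the proof.
\end{proof}

We also need an input that produces exactly one spike. Let $M_*(t)=\lambda\int_0^tP(\frac32-s)\,ds$. By Cauchy--Schwarz, the potential generated by $M_*$ attains its maximum only at $t=\frac32$. Choose $\lambda$ so that this maximum slightly exceeds $\theta$. The map $M\mapsto v$ is continuous from the uniform norm to the $C^1$ norm. So there are $\gamma_0,\gamma_1>0$ and a closed interval $I\subset(1,2)$, shorter than $t_{\rm ref}$, for which the condition
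\begin{equation}\label{eq:tube}
|M-M_*|<3\gamma_0\quad\hbox{on }[-1,6]
\end{equation}
implies $v<\theta-\gamma_1$ on $[0,6]\setminus I$, $v(\frac32)>\theta$, and $|v'|\le C$ on $[0,6]$. The neuron then fires exactly once in $[0,6]$, at a time in $I$ where $v=\theta$. In the finite system we set $M=0$ at negative times.

The coefficients of the limit equation are
\[
\nu(\sigma)=\E\,\#(y_\sigma\cap(0,1]),\quad a(\sigma)=r\E k(0)^2,\quad
\beta(\sigma)=\frac r\sigma\,\E\!\!\sum_{u\in y_\sigma\cap(0,1]}\int K(u-s)\,dB(s).
\]
For potentials $\sigma X,\tilde\sigma\tilde X$ built from Brownian motions of correlation $\rho$, put
\[
\Gamma(\sigma,\tilde\sigma,\rho)=r\E\,k(0)\tilde k(0),\qquad
\Psi_\sigma(z)=1-\frac{\Gamma(\sigma,\sigma,1-z)}{a(\sigma)}\quad(0\le z\le1).
\]

\begin{lemma}\label{lem:coef}
(a) The functions $\nu,a$ are Lipschitz and at least $c$. The function $\beta$ has modulus of continuity $C\delta\log(2+1/\delta)$, and $\Gamma$ is continuous.

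(b) $\Psi_\sigma$ is nondecreasing and concave, takes values in $[0,1]$, and satisfies $c\sqrt z\le\Psi_\sigma(z)\le C\sqrt z$.
\end{lemma}
\begin{proof}
(a) The lower bounds hold because $\sigma B$ satisfies \eqref{eq:tube} with probability at least $c$. Continuity of $\Gamma$ follows from Lemma~\ref{lem:cont}, since a reset persists under small changes of the potential.

Let $X_0$ be $X$ truncated at a large fixed level. The total after-hyperpolarization is bounded, so $\tilde\sigma X$ has the same output as $\sigma X+(\tilde\sigma-\sigma)X_0$. Lemma~\ref{lem:L1} therefore applies with $\delta=C|\sigma-\tilde\sigma|$. This handles $a$. It also handles $\nu=\E\sum_{u\in y_\sigma}\varphi(u)$, where $\int\varphi=1$.

For $\beta$, put $G(u)=\int\hat K_+(u-s)\,dB(s)$. The difference between $G(u)$ and $\int K(u-s)\,dB(s)$ involves only increments after $u$. Spike times are stopping times, so these differences have mean zero. By stationarity $\sigma\beta/r=\E\sum_{u\in y_\sigma}\varphi(u)G(u)$. Its increment is at most $C\E[\|(\varphi G)'\|_\infty d]\le C\delta\log(2+1/\delta)$, because $\|(\varphi G)'\|_\infty$ has a Gaussian tail.

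(b) Let $p_n$ be the share of the $n$th Wiener chaos in $\E k(0)^2$. Then $\Psi_\sigma(z)=\sum_np_n(1-(1-z)^n)$, which gives the first three claims. Realize the two potentials as $\sigma\sqrt{1-z/2}\,X\pm\delta Y$, with $\delta=\sigma\sqrt{z/2}$. Since $2a\Psi_\sigma(z)=r\E(k(0)-\tilde k(0))^2$, Lemma~\ref{lem:L1} gives the upper bound.

For small $z$, with probability at least $c$, both driving paths satisfy \eqref{eq:tube} and $Y\ge1$ on $I$. The two spikes in $I$ then satisfy $\tilde u-u\ge c\delta$, as the potentials differ by at least $2\delta$ and have bounded slope. For $s\in(\tilde u-c\delta,\tilde u)$ we have $\tilde k(s)-k(s)\ge\hat K_+(0)/2$. Thus $\E\int_1^2(k-\tilde k)^2\ge c\delta$. Stationarity gives the lower bound for small $z$, and monotonicity extends it.
\end{proof}

\subsection{Silent periods}
We return to the plastic neuron. Until Proposition~\ref{prop:avg}, all estimates are uniform in $0\le\kappa\le\sqrt m$.

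\begin{lemma}\label{lem:silent}
Let $\mathcal S_n$ be the event that $\int_{(n,n+5]}P(t-s)\,dM(s)\le\min(\gamma_1,\theta/2)$ for all $t\ge n+1$, and likewise for $\tilde M$. Then $\PP(\mathcal S_n\mid\F_n)\ge c$ for large $m$. On $\mathcal S_n$ neither neuron fires in $[n+1,n+5]$.
\end{lemma}
\begin{proof}
Fix $\lambda>0$. With probability at least $c(\lambda)$, the increment of $\eta\bar N_0$ from time $n$ stays within $1$ of $\lambda(s-n)$ on $[n,n+5]$. Given $\F_n$ and all of $N_0$, the excitatory parts of $M,\tilde M$ are martingales with variance rate at most $r$. By Doob's inequality their increments stay below a constant with probability at least $1/2$. On these events, integration by parts bounds the integral by
\[
-\lambda\int_x^1P+C\int_x^1|P'|,\qquad x=(t-n-5)_+\wedge1 .
\]
As $\lambda\to\infty$, the positive part of this function of $x$ decreases pointwise to zero. By Dini's theorem it does so uniformly.
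\end{proof}

\subsection{Accumulation of input spikes}
Let $\iota$ be uniform on $\{1,\dots,m\}$ and independent of the input. Put $Z_i(\tau)=\eta\int_0^{m\tau}k\,d\bar N_i$. This is not a martingale, since $k(s)$ depends on output spikes after $s$. A sequence of processes is \emph{C-tight} if it is tight and all its limits are continuous.

\begin{lemma}\label{lem:tight}
The processes $Z_\iota$ are C-tight, also with $k_\pm$ in place of $k$. If $\mathcal J\subset[0,mT]$ is a deterministic union of intervals $(n,n+1]$, then $\E(\eta\int_{\mathcal J}k\,d\bar N_\iota)^2\le C_T|\mathcal J|/m$.
\end{lemma}
\begin{proof}
The variable $\zeta_{i,n}=\int_{(n,n+1]}k\,d\bar N_i$ is $\F_{n+2}$-measurable, and $|\zeta_{i,n}|\le C(1+N_i(n,n+1])$. Put $\bar\zeta_{i,n}=\E[\zeta_{i,n}\mid\F_n]$. For $\F_n$-measurable $h$, integration by parts and Doob's inequality give $|\sum_ih_i\bar\zeta_{i,n}|\le C(\sum_ih_i^2)^{1/2}$. Hence $\sum_i\bar\zeta_{i,n}^2\le C$. Now
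\[
\Big(\eta\sum_{(n,n+1]\subset\mathcal J}\bar\zeta_{\iota,n}\Big)^2\le\frac{|\mathcal J|}m\sum_{n\le mT}\bar\zeta_{\iota,n}^2,
\]
and the last sum has mean at most $C_T$. The variables $\zeta_{i,n}-\bar\zeta_{i,n}$ are martingale differences along even $n$ and along odd $n$, with bounded fourth moments. Burkholder's inequality and Kolmogorov's criterion handle their sums. Incomplete unit intervals contribute $o(1)$ uniformly.
\end{proof}

Given the weights at some time, define $\sigma,\tilde\sigma,\rho$ by
\begin{equation}\label{eq:sigma}
\sigma^2=r_0+r\av{w^2},\qquad\tilde\sigma^2=r_0+r\av{\tilde w^2},\qquad\rho\sigma\tilde\sigma=r_0+r\av{w\tilde w}.
\end{equation}

\begin{lemma}\label{lem:block}
Let $n\ge0$ and $\ell\ge3$ be integers, and let $h\in[-1,1]^m$ be $\F_n$-measurable. Put $\zeta_i=\int_{(n,n+\ell-1]}k\,d\bar N_i$ and evaluate $w,\sigma,\tilde\sigma,\rho$ at time $n$. Given $\F_n$, the means of
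\[
\eta\sum_ih_i\zeta_i,\qquad\av{h\zeta^2},\qquad\av{h\zeta\tilde\zeta},\qquad\#(y\cap(n,n+\ell])
\]
equal $\ell\beta(\sigma)\av{hw}$, $\ell a(\sigma)\av h$, $\ell\,\Gamma(\sigma,\tilde\sigma,\rho)\av h$ and $\ell\nu(\sigma)$, up to errors satisfying
$\limsup_m\sup_{n,h}\E|{\rm error}|\le C$, with $C$ independent of $\ell$.
\end{lemma}
\begin{proof}
For fixed $\ell$ the errors are bounded. Also $\av{N(n-1,n]^2}\le C$ with probability tending to one. So it suffices to consider a sequence of fixed pasts satisfying this bound, along which all first and second empirical moments of $(w,\tilde w,h)$ converge. Shift $n$ to $0$.

During the block, $w_i$ moves by at most $C\eta N_i(-1,\ell]$. By Doob's inequality, freezing the weights changes the increments of $M,\tilde M$ by $o(1)$ uniformly. The increments of $(M,\tilde M,M^h)$ therefore converge to a Brownian motion $(\sigma B,\tilde\sigma\tilde B,B^h)$. Here $B,\tilde B$ have correlation $\rho$, and $B^h-(r\av{hw}/\sigma)B$ is independent of $B$. Realize the convergence almost surely and extend the limit to negative times.

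Let $j$ be the first integer at least $2$ that is a reset of both limit potentials. It has an exponential tail. By Lemma~\ref{lem:cont}, the outputs after $j$ converge to the stationary outputs of the limit potentials. In the limit, $\eta\sum h_i\zeta_i=\int k\,dM^h$ thus differs from its stationary counterpart by at most $Cj\sup_{[0,j+1]}|B^h|$, which has bounded mean. The stationary counterpart has mean
\[
\frac{r\av{hw}}\sigma\,\E\int_0^{\ell-1}k\,dB=\ell\beta(\sigma)\av{hw}+O(1).
\]
The spike count is treated in the same way.

Next, $\av{h\bar N(s)\bar N(s')}-r\av h\min(s,s')=o(1)$ uniformly on $[0,\ell]^2$. Indeed this holds pointwise by independence, and the field is a finite linear combination of monotone fields with equicontinuous means. Integrating by parts in both variables gives
\[
\av{h\zeta\tilde\zeta}=r\av h\int_0^{\ell-1}k\tilde k\,ds+o(1),
\]
however $k,\tilde k$ depend on the input. Passing to the stationary outputs costs at most $Cj$. The same holds for $\av{h\zeta^2}$. All four quantities are bounded in $L^2$, so the comparisons pass to their means.
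\end{proof}

Let $\Theta_i^\pm(\tau)$ be $\eta^2$ times the sum of $K_\pm(u-s)$ over the pairs at synapse $i$ completed by time $m\tau$. Let $\sigma_m(\tau)$ be the value of $\sigma$ at time $m\tau$. We claim that, locally uniformly in $\tau$,
\begin{equation}\label{eq:theta}
\eta^{-1}(\Theta_\iota^+-\Theta_\iota^-)=Z_\iota+o(1),\qquad
\Theta^\pm_\iota(\tau)=rA\int_0^\tau\nu(\sigma_m)+o(1).
\end{equation}
Indeed, $\Theta_i^\pm(\tau)=\eta^2\int_0^{m\tau}k_\pm\,dN_i+O(\eta^2N_i(m\tau-1,m\tau])$. Since $\int K=0$, the integrals $\int_0^tk\,ds$ are bounded, and the first formula follows. Lemma~\ref{lem:tight} gives $\Theta_\iota^\pm(\tau)=rA\,\#(y\cap[0,m\tau])/m+o(1)$. Cut this count into blocks of length $\ell$. Replacing each block count by its conditional mean costs $o(1)$, by orthogonality of martingale differences. Lemma~\ref{lem:block}, followed by $\ell\to\infty$, gives the second formula.

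\subsection{Ceiling and floor events and the limit equation}
In the limit, the ceiling and the floor become reflecting boundaries. Put $f(w)=rA(\kappa(1-2w)-\alpha)$ and consider
\begin{equation}\label{eq:limit}
\begin{aligned}
dW&=[\beta(\sigma)W+\nu(\sigma)f(W)]\,d\tau+dQ+dL,\\
d\tilde W&=[\beta(\tilde\sigma)\tilde W+\nu(\tilde\sigma)f(\tilde W)]\,d\tau+d\tilde Q+d\tilde L,
\end{aligned}
\qquad W(0)=\tilde W(0)\sim\mu .
\end{equation}
Here $L,\tilde L$ are the reflection terms at $0$ and $1$. The functions $\sigma,\tilde\sigma,\rho$ are given by \eqref{eq:sigma}, with expectations in place of averages. The pair $(Q,\tilde Q)$ is a continuous martingale with variance rates $a(\sigma),a(\tilde\sigma)$ and covariance rate $\Gamma(\sigma,\tilde\sigma,\rho)$. These rates are deterministic, so $(Q,\tilde Q)$ is Gaussian and independent of $W(0)$.

\begin{proposition}\label{prop:avg}
Let $\kappa_m\to\kappa<\infty$ and let the initial conditions be admissible. Then $(w_\iota(m\,\cdot),\tilde w_\iota(m\,\cdot))$ is C-tight, the empirical laws of these paths are tight, and every limit point is almost surely the law of a solution of \eqref{eq:limit}.
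\end{proposition}
\begin{proof}
The path $w_i(m\,\cdot)$ is the reflection of
\[
w_i(0)+\eta^{-1}(\Theta_i^+-\Theta_i^-)+\int f_+(w_i)\,d\Theta_i^+-\int f_-(w_i)\,d\Theta_i^- .
\]
Lemma~\ref{lem:tight} and \eqref{eq:theta} give C-tightness. They then show that for $i=\iota$ this expression is $w_\iota(0)+Z_\iota+\int\nu(\sigma_m)f(w_\iota)+o(1)$. So the empirical laws of $(w_i,\tilde w_i,Z_i,\tilde Z_i)$ are tight. Under almost every limit $\Pi$, the paths are continuous and $W$ is the reflection of $W(0)+Z+\int\nu(\sigma)f(W)$. The same holds for $\tilde W$.

It remains to identify $\mathbf Z=(Z,\tilde Z)$. Fix $\varphi\in C_b^3(\mathbb R^2)$ and $0<\tau_1<\tau_2$. Let $\Phi$ be a bounded continuous function of the four paths at finitely many times before $\tau_1$. Cut time into blocks of length $\ell$, and omit the last unit interval of each block from the integrals defining $\mathbf Z_i$. By Lemma~\ref{lem:tight}, this changes $\mathbf Z_\iota$ at each time by $O(\ell^{-1/2})$ in $L^2$. The modified process is adapted at the block endpoints, and its block increments are $\eta(\zeta_i,\tilde\zeta_i)$.

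Expand $\av{\Phi\,[\varphi(\mathbf Z(\tau_2))-\varphi(\mathbf Z(\tau_1))]}$ to second order in these increments. The remainders sum to $O(\eta)$ in mean. Each remaining term is $1/m$ times a quantity of Lemma~\ref{lem:block}, up to a constant factor. Replacing the terms by their conditional means costs $O(\eta)$ in $L^2$, and the errors in that lemma contribute $O(1/\ell)$. Let $m\to\infty$ and then $\ell\to\infty$. Almost surely,
\[
\E_\Pi\Big[\Phi\Big(\varphi(\mathbf Z(\tau_2))-\varphi(\mathbf Z(\tau_1))-\int_{\tau_1}^{\tau_2}\mathcal G\varphi(\mathbf Z)\,d\tau\Big)\Big]=0,
\]
where $\mathcal G=\beta(\sigma)W\partial_1+\beta(\tilde\sigma)\tilde W\partial_2+\frac12a(\sigma)\partial_1^2+\Gamma\partial_1\partial_2+\frac12a(\tilde\sigma)\partial_2^2$, with coefficients computed from $\Pi$. A countable family of such tests shows that $Q=Z-\int\beta(\sigma)W$ and its counterpart $\tilde Q$ are martingales with the required brackets.
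\end{proof}

\section{Sensitivity analysis}\label{sec:sens}
Equation \eqref{eq:limit} allows $W=\tilde W$ for all time, and it retains no trace of the perturbation. Call a solution \emph{separating} if $D$ does not vanish identically on any interval $[0,\tau_0]$ with $\tau_0>0$. To prove that the limit is separating, we follow the finite system from distances of order $1/m$. In the next two subsections $\kappa_m$ is bounded.

\subsection{Effect of a single burst}
We measure the distance through $x_i=g(w_i)-g(\tilde w_i)$. Since $g'(0)=g'(1)=0$, clipping affects $x_i$ only at second order. We have
\begin{equation}\label{eq:g}
c|w_i-\tilde w_i|^2\le|x_i|\le\pi|w_i-\tilde w_i|,\qquad (g'(w_i)-g'(\tilde w_i))^2\le2\pi^2|x_i|.
\end{equation}
For $0<b<1$ let $\psi(x)=x^2$ when $|x|\le b$ and $\psi(x)=2b|x|-b^2$ otherwise. Put
\[
R=\av{\psi(x)}^{1/2}\le\pi\|w-\tilde w\| .
\]
A state $(w,\tilde w)$ is \emph{$b$-regular} if $R\le b^2$ and the empirical law of $w$ is within Wasserstein distance $b$ of $\mu$. As $\|x\|^2\le2R^2/b$, the distance $\|w-\tilde w\|$ of such a state tends to zero with $b$.

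A \emph{burst} is a maximal sequence of spikes of $y\cup\tilde y$ whose consecutive gaps are at most $3$. It \emph{lasts} from its first spike until one time unit after its last. The weights are constant outside bursts.

\begin{lemma}\label{lem:burst}
Start the two neurons at time $0$ from a $b$-regular state. Let $\mathcal A$ be the event that the first burst begins in $[1,2)$, and let $R^+$ be the value of $R$ after that burst.

(a) There is a function $\omega(b)\to0$ as $b\to0$ such that, for $m\ge m(b)$ and all such states, the $L^4$ norm of $m(R-R^+)_+1_{\mathcal A}$ is at most $\omega(b)$.

(b) For each $\varepsilon>0$ there is $c_\varepsilon>0$ with the following property. If $b$ is small, $m\ge m(b,\varepsilon)$ and $R\ge\varepsilon/m$, then with probability at least $c_\varepsilon$ both $M$ and $\tilde M$ satisfy \eqref{eq:tube} and $R^+\ge R+c_\varepsilon/m$.
\end{lemma}
\begin{proof}
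It suffices to argue along sequences of regular states with $R>0$, $b\to0$ and $\eta/b\to0$, with constants independent of the sequence. We may pass to subsequences. Let $M^\circ$ be $M$ with the weights frozen at $w$. It converges to $\sigma B$, where $\sigma^2=r_0+r\int w^2d\mu$. Both $M-M^\circ$ and $\tilde M-M^\circ$ are $o(1)$ locally uniformly. By Lemma~\ref{lem:cont}, $u_j$ and $\tilde u_j$ converge jointly to the same time, which is a function of $B$.

(a) We work on $\mathcal A$. Let $t_*$ be the first of the times $10,15,\dots$ for which $\mathcal S_{t_*-5}$ occurs. This stopping time has an exponential tail, and the burst is over by $t_*$. In this proof $k,k_\pm$ include only spikes of the first burst. Let $n_i$ count the spikes of $N_i$ up to the end of the burst. Put $U_i^\pm=\int k_\pm\,dN_i$ and $U_i=U_i^+-U_i^-$. Since $\int k=0$, also $U_i=\int k\,d\bar N_i$. Define $\Xi_i$ by
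\begin{equation}\label{eq:exp}
g(w_i^+)-g(w_i)=\eta g'(w_i)U_i+\eta^2\Xi_i .
\end{equation}
The weight moves by at most $C\eta n_i$. If $w_i$ is farther than this from $\{0,1\}$, no clipping occurs, and
\begin{equation}\label{eq:Xi}
\Xi_i=g'(w_i)\big(f_+(w_i)U_i^+-f_-(w_i)U_i^-\big)+\tfrac12g''(w_i)U_i^2+O(\eta n_i^3).
\end{equation}
Otherwise $g'=O(\eta n_i)$ along the whole path. In both cases $|\Xi_i|\le Cn_i^2$.

Put $\xi=x^+-x$ and $e=\psi'(x)/(2R)$, so that $\|e\|\le1$. Convexity of $\psi$ gives
\begin{equation}\label{eq:convex}
(R^+)^2\ge R^2+2R\av{e\xi}+\av{\xi^21_{\{|x|\le b,\ |x^+|\le b\}}} .
\end{equation}
In particular $R-R^+\le2|\av{e\xi}|$. By \eqref{eq:exp},
\begin{equation}\label{eq:three}
m\av{e\xi}=\int(k-\tilde k)\,dM^h+\int\tilde k\,dM^{\hat h}+\av{e(\Xi-\tilde\Xi)},
\end{equation}
where $h=eg'(w)$ and $\hat h=e(g'(w)-g'(\tilde w))$. The three terms are bounded by $Ct_*\sup_{[0,t_*]}|M^h|$, by $Ct_*\sup_{[0,t_*]}|M^{\hat h}|$ and by $\|\Xi-\tilde\Xi\|\le C\av{n^4}^{1/2}$. So they are bounded in every $L^p$, and it suffices to show that each is $o(1)$.

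For the first term, a subsequence of the L\'evy processes $(M^\circ,M^h)$ converges. By the L\'evy--It\^o decomposition the limit has the form
\begin{equation}\label{eq:levy}
(\sigma B,\ \chi B+\Lambda),
\end{equation}
where $\chi$ is a constant and $\Lambda$ is a centred L\'evy process independent of $B$. Almost surely $\Lambda$ has no jump at a limit spike time. Now $\int K(u-s)\,dM^h(s)=JM^h(u)+\int K'(u-s)M^h(s)\,ds$ whenever $M^h$ is continuous at $u$. Hence the contributions of $u_j$ and $\tilde u_j$ cancel in the limit.

For the second term, \eqref{eq:g} and the inequality $\min(x^2,b^2)|x|\le b\psi(x)$ give $\|\hat h\|^2\le Cb\to0$.

For the third term, consider the random synapse $\iota$. We have $w_\iota-\tilde w_\iota=o(1)$. Since $\mu(\{0,1\})=0$, formula \eqref{eq:Xi} applies to both copies with probability tending to one. The average count $\av{N(t)}$ tends to $rt$ locally uniformly, so with probability tending to one $N_\iota$ has no spike between corresponding output spikes of the burst. Thus $U_\iota^\pm-\tilde U_\iota^\pm=o(1)$ and $\Xi_\iota-\tilde\Xi_\iota=o(1)$. The moment bounds give $\|\Xi-\tilde\Xi\|=o(1)$.

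(b) Let $u=\min(u_1,\tilde u_1)$, $d=\|w-\tilde w\|$, and now $h=(w-\tilde w)/d$. Until time $u$ the weights do not move, so $(v-\tilde v)(u)=d\int P(u-s)\,dM^h(s)$. Take a limit \eqref{eq:levy} for this $h$. It satisfies $\chi^2+\operatorname{Var}\Lambda(1)=r$, and $\Lambda$ has jumps at most $1$. On the event that $|\sigma B-M_*|<\gamma_0$ on $[0,6]$, the limit of $(v-\tilde v)(u)/d$ is
\[
\chi\theta/\sigma+\int P(u-s)\,d\Lambda(s).
\]
Given $B$, this has second moment at least $c$ and fourth moment at most $C$. By the Paley--Zygmund inequality, the event
\[
\mathcal E=\{u\in I,\quad|M^\circ-M_*|<\gamma_0\hbox{ on }[0,u],\quad|v-\tilde v|(u)\ge cd\}\in\F_u
\]
has probability at least $c$ for large $m$. Recall that $d\ge R/\pi$. If $\mathcal E$ holds and both drives satisfy \eqref{eq:tube}, the slope bound shows that the other neuron fires no earlier than $u+\delta$, where $\delta=cR$.

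Fix a compact interval in $(0,1)$ whose interior has $\mu$-mass above $3/4$. Call $i$ \emph{good} if $w_i$ lies in this interval and $|x_i|\le b/2$. The second condition fails for a fraction at most $4R^2/b^2\le4b^2$, so at least $m/2$ synapses are good. Let $\mathcal I$ be the set of good synapses with an input spike in $(u,u+\delta)$. Given $\F_u$, its size is binomial with mean at least $cmR\ge c\varepsilon$. By Paley--Zygmund again, $|\mathcal I|$ is at least half this mean with conditional probability at least $c(\varepsilon)>0$.

On $[u,u+\delta]$ the process $M^\circ$ moves by $o(1)$. Its later increments are independent of $\F_{u+\delta}$, and they stay within $\gamma_0$ of those of $M_*$ until time $6$ with probability at least $c$. Therefore, with probability at least $c(\varepsilon)>0$, the event $\mathcal E$ holds, both drives satisfy \eqref{eq:tube}, and $|\mathcal I|\ge cmR$. The burst then consists of $u_1$ and $\tilde u_1$ alone, and $n_i\le N_i(0,3]$.

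Given $\F_u$ and its size, $\mathcal I$ is a uniform subset of the good synapses. Also, given $i\in\mathcal I$, the count $N_i(u,3]$ has bounded mean. So the average of $N_i(0,3]$ over $\mathcal I$ is bounded in probability. Keep the synapses of $\mathcal I$ whose count is at most twice this average; they form at least half of $\mathcal I$. For these synapses, every input spike between $u_1$ and $\tilde u_1$ contributes $\pm J+o(1)$ to $U_i-\tilde U_i$, always with the same sign, and every other spike contributes $o(1)$. By \eqref{eq:g} and \eqref{eq:exp},
\[
\xi_i/\eta=g'(w_i)(U_i-\tilde U_i)+o(1),
\]
uniformly over the kept synapses. Hence $c\eta\le|\xi_i|\le b/2$ for all of them, outside an event of vanishing probability. We showed in (a) that $m\av{e\xi}=o(1)$. So \eqref{eq:convex} gives $(R^+)^2\ge R^2+cR/m$. Since $R\ge\varepsilon/m$, this implies $R^+\ge R+c_\varepsilon/m$.
\end{proof}

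\subsection{Growth of the perturbation}
\begin{proposition}\label{prop:escape}
Every limit point in Proposition~\ref{prop:avg} is almost surely separating.
\end{proposition}
\begin{proof}
We have $R^2\ge\min(\|x\|^2,b^2/m)$. By \eqref{eq:adm} there is $\varepsilon>0$, independent of $b$, with $mR(0)\ge2\varepsilon$ for large $m$. Fix $p>0$.

For each integer $n\ge0$ define an \emph{auxiliary pair} of neurons. It starts afresh at time $n$ from the weights $(w(n),\tilde w(n))$, uses only the input after $n$, and may fire from time $n+1$ on. If a true burst begins in $[n+1,n+2)$, there was no output spike from time $n-1$ until its beginning. In that case the true pair and the auxiliary pair have the same subsequent outputs and weights.

\emph{Losses.} Let $V_n$ be the variable of Lemma~\ref{lem:burst}(a) for the $n$th auxiliary pair, or $0$ if the state at time $n$ is not $b$-regular. Its conditional $L^4$ norm given $\F_n$ is at most $\omega=\omega(b)$. It is determined by the input up to a stopping time $n+t_*$, where $t_*$ has an exponential tail. Put $\bar V_n=V_n-\E[V_n\mid\F_n]$. For $n<n'$ the variable $\bar V_n1_{\{n+t_*\le n'\}}$ is $\F_{n'}$-measurable, so H\"older's inequality gives $|\E\bar V_n\bar V_{n'}|\le C\omega^2e^{-c(n'-n)}$. For $\lambda\ge2\omega$, Chebyshev's inequality yields
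\[
\PP\Big(\sum_{n<2^j}V_n>\lambda2^j\Big)\le C\omega^2\lambda^{-2}2^{-j}.
\]
The $V_n$ are nonnegative. So, outside an event of probability $C\omega^2/\lambda^2$, we have $\sum_{n<N}V_n\le2\lambda N$ for all $N$.

\emph{Gains.} Make one trial in each interval $[12j,12j+12]$, and put $n=12j+5$. The trial succeeds if $\mathcal S_{12j}$ occurs and one of two things happens: the state at time $n$ fails the hypotheses of Lemma~\ref{lem:burst}(b), or the event of that lemma occurs for the $n$th auxiliary pair. The outcome is known at the end of the trial. Its conditional success probability is bounded below independently of $b$ and $m$. By comparison with independent trials, there are $c_1,t_0>0$, independent of $b$ and $m$, such that with probability at least $1-p$ at least $c_1(t-t_0)$ successes are completed by time $t$, for every $t$.

A success of the second kind produces a true burst that increases $mR$ by at least $c_\varepsilon$. Indeed, neither neuron fires in $[n-4,n]$. On $[n,n+1]$ the earlier input contributes at most $\gamma_1$ to the potential, and the new input less than $\theta-\gamma_1$. So neither neuron fires there, and the true pair follows the auxiliary pair.

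\emph{Balance of gains and losses.} Choose $\lambda>0$ so small that
\[
2\varepsilon+c_\varepsilon c_1(t-t_0)_+-2\lambda t\ge\varepsilon+\lambda t\qquad(t\ge0).
\]
Then choose $b$ so small that Lemma~\ref{lem:burst}(b) applies, $2\omega\le\lambda$ and $C\omega^2/\lambda^2\le p$. Let $T_b$ be the first time the state is not $b$-regular. With probability at least $1-2p$, summing over bursts gives
\begin{equation}\label{eq:growth}
mR(t)\ge\varepsilon+\lambda t\qquad\hbox{for all }t<T_b\hbox{ outside bursts.}
\end{equation}
This uses induction on the trials. In a successful trial the time $12j+5$ lies outside bursts. There \eqref{eq:growth}, which relies only on earlier trials, gives $R\ge\varepsilon/m$. So every success completed before $T_b$ is of the second kind.

By admissibility and C-tightness, $\PP(T_b\le2m\tau)\le p$ for small $\tau$ and large $m$. By Lemma~\ref{lem:silent}, there is a time outside bursts within $o(m)$ of $m\tau$. Thus any limit point satisfies $\PP(D(\tau)\ge\lambda\tau/\pi)\ge1-3p$ for every small $\tau$. It fails to be separating with probability at most $3p$, and $p$ was arbitrary.
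\end{proof}

\subsection{Characterizing the limit process}
The uniqueness proof combines a chaos expansion, as in the theory of noise sensitivity \cite{bks}, with Krasnosel'skii's argument for concave operators \cite{kras}.

\begin{proposition}\label{prop:unique}
In all solutions of \eqref{eq:limit}, $W$ and $\tilde W$ have one and the same law. Every separating solution satisfies \eqref{eq:law}, and there is at most one separating solution in law.
\end{proposition}
\begin{proof}
\emph{The marginals.} Each line of \eqref{eq:limit} is a closed equation, with noise $\sqrt{a(\sigma)}\,dB$. Given the function $\sigma$, it has a unique strong solution. Realize two solutions with the same initial value and the same $B$, and let $s(\tau)$ be their mean square distance. Their functions $\sigma$ differ by at most $C\sqrt s$. Reflection can only decrease the distance. It\^o's formula and Lemma~\ref{lem:coef}(a) give $s'\le C(1+\kappa)s\log(2+1/s)$. Osgood's lemma gives $s=0$.

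Thus $\sigma=\tilde\sigma$ is a fixed function. The processes $W,\tilde W$ solve the same reflected equation, driven by Brownian motions whose correlation at time $\tau$ is $1-q(\tau)$, where
\begin{equation}\label{eq:q}
q=\Psi_\sigma\Big(\frac{rD^2}{2\sigma^2}\Big),\qquad cD\le q\le CD .
\end{equation}

\emph{The bounds.} The constants in this step do not depend on $\kappa$. It\^o's formula and $D\le1$ give
\[
(D^2)'\le2(\beta-2rA\nu\kappa)D^2+2aq\le CD-c\kappa D^2 .
\]
This proves the upper bound in \eqref{eq:law}.

Let $\mathcal L=(\beta w+\nu f(w))\partial_w+\frac12a\partial_w^2$. Since $(1-2w)\sin2\pi w\ge0$ and $a\ge c$, we have $\mathcal L\sin^2\pi w\ge c-C\sin^2\pi w$. This test function has zero derivative at both ends, and its $\mu$-mean is positive. Hence $\E g'(W)^2\ge c$ at all times. For $F=\E(g(W)-g(\tilde W))^2$, It\^o's formula gives
\begin{align*}
F'&=2\E\big[(g(W)-g(\tilde W))(\mathcal Lg(W)-\mathcal Lg(\tilde W))\big]+a\E(g'(W)-g'(\tilde W))^2+2aq\,\E g'(W)g'(\tilde W)\\
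&\ge-C(1+\kappa)D\sqrt F+2aq(c-CD).
\end{align*}
By \eqref{eq:g}, $cD^2\le\sqrt F\le\pi D$. So there is $c_2>0$ such that $F'\ge c\sqrt F$ whenever $\sqrt F\le c_2/(1+\kappa)$. If $D(\tau_0)>0$, it follows that $\sqrt{F(\tau)}\ge\min\{c(\tau-\tau_0),c_2/(1+\kappa)\}$ for $\tau\ge\tau_0$. For a separating solution we may let $\tau_0\to0$, which proves the lower bound.

\emph{Uniqueness.} Expand $W(\tau)$, given $W(0)$, in iterated integrals of its Brownian motion, with kernels $\phi_n^\tau$. The same kernels represent $\tilde W(\tau)$. The It\^o isometry gives
\begin{equation}\label{eq:chaos}
D(\tau)^2=2\sum_{n\ge1}\int_{0<s_1<\dots<s_n<\tau}\E\,\phi_n^\tau(s)^2\Big(1-\prod_{j=1}^n(1-q(s_j))\Big)\,ds=:\mathcal D_\tau[q].
\end{equation}
The functional $\mathcal D_\tau$ is the same for all solutions. It is monotone on functions with values in $[0,1]$. Moreover $\mathcal D_\tau[\lambda q]\ge\lambda\mathcal D_\tau[q]$ for $0\le\lambda\le1$, because $\prod_j(1-\lambda q(s_j))$ is convex in $\lambda$ on that interval.

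For $0<\delta<\lambda<1$, concavity and the two bounds of Lemma~\ref{lem:coef}(b) give
\[
\Psi_\sigma(\lambda z)\ge\frac{(1-\lambda)\Psi_\sigma(\delta z)+(\lambda-\delta)\Psi_\sigma(z)}{1-\delta}
\ge\big(\lambda-\delta+c(1-\lambda)\sqrt\delta\big)\Psi_\sigma(z).
\]
Taking $\delta$ small, we obtain $\lambda'\in(\lambda,1]$ with $\Psi_\sigma(\lambda z)\ge\lambda'\Psi_\sigma(z)$ for all $\sigma$ and $z$.

Let $D_1,D_2$ come from two separating solutions. By \eqref{eq:law}, $\lambda=\inf_{\tau>0}D_1^2/D_2^2$ is positive. If $\lambda<1$, then \eqref{eq:q} gives $q_1\ge\lambda'q_2$, and \eqref{eq:chaos} gives $D_1^2\ge\lambda'D_2^2$. This contradicts the definition of $\lambda$. Hence $D_1\ge D_2$, and by symmetry $D_1=D_2$. The function $q$ is then determined, and so is the joint law.
\end{proof}

\subsection{The criterion for sensitivity}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Propositions~\ref{prop:avg} and \ref{prop:escape}, limit points exist and are almost surely separating solutions. By Proposition~\ref{prop:unique} there is only one such solution, and it satisfies \eqref{eq:law}. The empirical laws therefore converge to it in probability. C-tightness makes $D_m$ asymptotically equicontinuous, so $D_m\to D$ locally uniformly.
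\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:var}]
Run two copies with independent values $U,\tilde U$ on the same input. The average in the corollary equals $\frac12\E D_m(\tau)^2$. Every fixed pair $U\ne\tilde U$ gives an admissible sequence. Apply Theorem~\ref{thm:main} and dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:crit}]
If (ii) fails, then $\kappa_m$ converges along a subsequence, and there $D_m(\tau)\to D(\tau)>0$. So (i) fails. Since $W(\tau)$ and $\tilde W(\tau)$ have the same law and are not almost surely equal, that law is not a point mass. So (iii) fails too.

Now let $\kappa=\kappa_m\to\infty$ and put $z=w_\iota-\frac12$. The update \eqref{eq:rule} equals
\[
\eta(1-\eta\kappa/2)K-\eta^2\alpha K_--\eta^2\kappa z(K_++K_-).
\]
Each jump therefore replaces $z$ by $(1-d_j)z+s_j$ and clips the result to $[-\frac12,\frac12]$. Here $d_j$ is the jump of $\kappa(\Theta_\iota^++\Theta_\iota^-)$. Since $\eta\kappa\le1$, with probability tending to one all $d_j$ up to time $m\tau$ lie in $[0,1]$. By \eqref{eq:theta}, the partial sums of the $s_j$ form a C-tight process. Also by \eqref{eq:theta} and $\nu\ge c$, the sum of the $d_j$ over $[m(\tau-\delta),m\tau]$ tends to infinity in probability, for each fixed $\delta\in(0,\tau)$.

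To bound the final value of $z$ from above, start at the last floor event in this interval, or at its left end if there is none. From then on $z$ is at most the solution of the unclipped recursion. Summation by parts bounds that solution by $\prod_j(1-d_j)$ plus the oscillation of the partial sums of the $s_j$, both taken over the whole interval. The same argument with ceiling events bounds $-z$. Letting $m\to\infty$ and then $\delta\to0$ shows that $z=o(1)$ at time $m\tau$. This is (iii). It holds for $\tilde w$ as well, which gives (i).
\end{proof}

\section{Discussion}
In the regime studied here, the divergence reported in \cite{sgb} has a definite limit law. The perturbation decides which weights are learned, but its size has no influence on how far apart the two runs are. For each fixed $\kappa$, including the additive rule, ceiling and floor events do not restore robustness. Weight dependence reduces the distance in proportion to $1/(1+\kappa)$, and removes it only when it also removes the differences between synapses. The input does keep part of its influence. Since $r_0>0$, we have $q<1$ in \eqref{eq:q}, and \eqref{eq:chaos} shows that the two limit weights are strictly closer than they would be under independent noise.

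The results have three main restrictions. First, the cancellation of the mean drive is assumed rather than derived from the self-regulation described in \cite{song}, and the inputs are independent. Second, we let $m\to\infty$ at fixed $\tau$, so we make no claim about infinite times at fixed $m$. Third, perturbations smaller than \eqref{eq:adm} allows are not covered, and we do not claim that this threshold is sharp. For much smaller perturbations an exchange of spike order is rare, and the linear amplification of \cite{sgb} should govern the first stage of growth. Joining that stage to the one analyzed here, and treating correlated inputs, are natural next problems.

\end{document}
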